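# Computing the Nearest Correlation Matrix Exactly—How Large an Eigenvalue Problem Is Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can the nearest correlation matrix to a symmetric $n\times n$ matrix be obtained from finitely many spectral decompositions, as the nearest positive semidefinite matrix can? We study this question in the Frobenius norm, with or without diagonal weighting, allowing exact arithmetic, comparisons, radicals, and any finite number of eigenvalue problems. Suppose that $n\ge4$ and that the solution has rank $r$, where $2\le r\le n-1$. We show that for almost all data the order of eigenvalue problem required is $\min\{2r,2(n-r)+1\}^n$, to within a factor $e^{O(n)}$, and is at least $2\cdot3^{n-4}$. For the worst rank it lies between $(n-2)!$ and $e^{n+1}n^n$. In the unweighted norm with $r=n-1$ it is exactly $(3^n-1)/2-n$. The unweighted $3\times3$ problem is exceptional: it has algebraic degree 10 but reduces to an explicit quintic.

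**Key words.** correlation matrix, nearness problem, weighted Frobenius norm, Euclidean distance degree, Galois group, lower bound

**AMS subject classifications.** 65F30, 12F10, 14Q20, 90C22

## 1 Introduction

Correlation matrices are defined by two conditions, positive semidefiniteness and a unit diagonal. Projection onto either condition alone is easy, needing at most one spectral decomposition. Higham [7] introduced the problem of imposing both,

$$\gamma(A)=\min\{\,\|W^{1/2}(A-X)W^{1/2}\|_F : X\text{ is a correlation matrix}\,\},\tag{1.1}$$

and solved it by alternating projections. He observed that one condition depends on the basis and the other does not, and that this "appears to preclude an explicit solution". The Newton methods developed since [3], [13] converge quadratically but are still infinite processes, and the recent survey [11] treats (1.1) by iterative methods.

We prove that no explicit solution exists, in a strong sense, and we measure how far the problem is from having one. Throughout, $W$ is a fixed positive diagonal matrix. The diagonal of $A$ then has no effect on the minimizer, so we take it to be 1.

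An *algorithm of order $m$* is a program with finitely many real constants that may use exact arithmetic, comparisons, radicals of any index, and an instruction returning the real and imaginary parts of the roots of any polynomial of degree at most $m$. It may therefore solve eigenvalue problems of order up to $m$. It must halt to give an answer, but the number of steps is unrestricted and may depend on $A$.

Let $\Omega_r$ be the set of $A$ for which the solution of (1.1) has rank $r$. The ranks $1$ and $n$ are trivial, since there are finitely many correlation matrices of rank 1 and a solution of rank $n$ equals $A$. For $2\le r\le n-1$ define

$$\omega(n,r)=\min\{\,m:\text{some algorithm of order $m$ solves (1.1) on a subset of $\Omega_r$ of positive measure}\,\}.$$

Thus an algorithm of lower order fails almost everywhere in $\Omega_r$. The algorithms behind our upper bounds succeed almost everywhere in $\Omega_r$.

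Put $\beta=\min\{2r,\,2(n-r)+1\}$. For every positive diagonal $W$ and all $n\ge4$ we show that $\omega(n,r)^{1/n}/\beta$ lies between two absolute positive constants, that it tends to 1 when $\beta/n\to0$, and that

$$(n-2)!\;\le\;\max_r\omega(n,r)\;\le\;e^{n+1}n^n.\tag{1.2}$$

For $W=I$ we determine one case exactly:

$$\omega(3,2)=5,\qquad \omega(n,n-1)=\frac{3^n-1}{2}-n\quad(n\ge4).\tag{1.3}$$

So repairing a single slightly negative eigenvalue of a $10\times10$ matrix, when the result has rank 9, almost always requires order 29514. The lower bounds also apply to computing $\gamma(A)$ alone.

Galois theory was applied to optimization by Bajaj [1]. Our model is of the kind used in [2], and $\omega$ is essentially the Galois width of Duff [5], with radicals allowed free of charge. The number of complex critical points of a nearness problem is its Euclidean distance degree [4]. Such degrees have been computed for generic semidefinite programs [10] and for low rank approximation under generic, Hankel or Sylvester constraints [12]. These results do not cover a prescribed diagonal. Moreover, a degree bounds $\omega$ only from above: ordinary rank $r$ approximation has degree $\binom nr$ but needs only order $n$ [5, Thm. 7]. We know of no earlier lower bound on $\omega$.

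Section 2 relates $\omega$ to a monodromy group. Sections 3 and 4 give the lower and upper bounds, Section 5 proves (1.3), and Section 6 contains concluding remarks.

## 2 Theory

Replacing $A$ and $X$ by $W^{1/2}AW^{1/2}$ and $W^{1/2}XW^{1/2}$ makes the norm unweighted and the prescribed diagonal equal to $d=\operatorname{diag}(W)$. We write $k=n-r$, $\operatorname{Diag}(y)$ for the diagonal matrix with diagonal $y$, and $\operatorname{off}(Z)$ for $Z$ with its diagonal set to zero. Matrices are now complex, and "general" means outside a proper algebraic subset.

Let $M_r$ be the manifold of symmetric matrices of rank $r$, and let $V=\{X\in M_r:\operatorname{diag}(X)=d\}$. The normal space of $M_r$ at $X$ is $\{Z=Z^T:XZ=0\}$. For $X\in V$ this space contains no nonzero diagonal matrix, so $V$ is smooth. It is also irreducible, because $X=YY^T$ with the rows of $Y$ ranging over irreducible quadrics in $\mathbb C^r$.

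A matrix $X\in V$ is a critical point of $f(X;A)=\frac12\operatorname{trace}(X-A)^2$ precisely when

$$X=A+\operatorname{off}(Z),\qquad XZ=0,\qquad Z=Z^T.\tag{2.1}$$

Here $Z$ is determined by $X$ and $A$. The critical pairs $(X,A)$ form a vector bundle $E$ over $V$, which is irreducible of dimension $n(n-1)/2$.

The solution of (1.1) is characterized by (2.1) with real $X\ge0$ and $Z\ge0$ [7, Thm. 2.4]. Such pairs, with ranks $r$ and $k$, form a real manifold of dimension $n(n-1)/2$. Since the solution is unique, they map injectively to the data, so $\Omega_r$ has nonempty interior.

It follows that a general $A$ has a fixed number $\delta(n,r)\ge1$ of critical points, all nondegenerate. Continuing them around loops in $A$ gives a transitive permutation group $G$, which is the Galois group of the normal closure of $\mathbb C(E)$ over $\mathbb C(A)$ [6]. A *section* of $G$ is a quotient of a subgroup.

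**Lemma 2.1** *We have $\omega(n,r)\le\delta(n,r)$. If the symmetric group $S_N$, $N\ge5$, is a section of $G$, then $\omega(n,r)\ge N$.*

**Proof.** A suitable real linear form in $X$ separates the critical points of a general $A$. It satisfies an equation of degree $\delta$ over $\mathbb R(A)$, and $X$ is a rational function of it and $A$. We solve this equation and select the root for which $X$ and $Z$ are real and positive semidefinite.

Conversely, take an algorithm of order $m$ that succeeds on a set of positive measure. Let $K\subset\mathbb C$ be the algebraic closure of the field generated by its constants and $d$. As $K$ is countable, the algorithm succeeds at some $A\in\Omega_r$ whose entries $a_{ij}$, $i<j$, are algebraically independent over $K$. Then $(X,A)$ is a generic point of $E$ over $K$, so the normal closure of $K(A,X)$ over $K(A)$ has group $G$.

Call a finite group admissible if all its nonabelian composition factors have order at most $m!$. Admissibility passes to subgroups, quotients and extensions. Whenever the algorithm solves an equation, adjoin the roots of that equation, of its complex conjugate, and of all their conjugates over $K(A)$. Each of these equations has a group that is cyclic or contained in $S_m$. By induction, all computed numbers lie in a Galois extension of $K(A)$ with admissible group. Hence $G$ is admissible, which gives $N!/2\le m!$ and so $N\le m$. ∎

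The lower bound applies equally to $\gamma(A)$. Indeed, $K(A,\gamma)$ is closed under the derivations $\partial/\partial a_{ij}$, and $x_{ij}=a_{ij}-\frac14\partial\gamma^2/\partial a_{ij}$.

We will find sections of $G$ by taking limits. Say that a holomorphic family of functions of $x$, with parameter $a$, *realizes* $S_N$ if the following holds. For some $a$ there are $N$ nondegenerate critical points, and there are loops based at $a$ along which these points stay nondegenerate and which permute them so as to generate $S_N$. Constraints are included by passing to the Lagrangian.

**Lemma 2.2** *If $g_T\to g$ uniformly on compact sets as $T\to\infty$, and $g$ realizes $S_N$, then so does $g_T$ for large $T$. If $f$ realizes $S_N$, then $S_N$ is a section of $G$.*

**Proof.** Only finitely many loops are needed, and the paths of the critical points over them are compact. The implicit function theorem gives nearby paths for $g_T$ with the same permutations. For the second part, perturb the loops so that they pass only through general $A$. They then generate a subgroup of $G$ that preserves the set of $N$ points and acts on it as $S_N$. ∎

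A *meridian* of a hypersurface is a loop that runs to a general point of it, circles it once, and returns. Removing a hypersurface from a connected complex manifold induces a surjection of fundamental groups whose kernel is generated by meridians.

Suppose that $x_1,\dots,x_l$ are isolated critical points at the parameter $a_0$. For nearby $a$, each $x_i$ splits into a *cluster* of critical points, which we assume to be nondegenerate for general $a$. Its *discriminant* $\Delta_i$ is the zero set of the product of the Hessian determinants over the cluster. It is empty or a hypersurface germ at $a_0$.

**Lemma 2.3** *Suppose $\Delta_1$ shares no component with any other $\Delta_i$. Then every permutation of the first cluster induced by a small loop is induced by a small loop that fixes each member of the other clusters.*

**Proof.** The fundamental group of a small ball with $\Delta_1$ removed is generated by meridians. These can be chosen so that their paths and small discs avoid the other $\Delta_i$. ∎

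Finally, we recall that the transpositions in a transitive permutation group generate a normal subgroup. This subgroup is the product of the symmetric groups on its orbits, and the orbits have equal size.

## 3 Lower Bounds

### 3.1 Coupled Projections onto Quadrics

Our first bound is suited to low rank.

**Theorem 3.1** *For any positive diagonal $W$, $n\ge4$ and $2\le r\le n-1$,*
$$\omega(n,r)\ge(2r)^{n-r}.$$

**Proof.** By the Schur–Horn theorem [8] there is a real symmetric $r\times r$ matrix $C$ with zero diagonal and distinct nonzero eigenvalues $\lambda_i$. Write

$$X=\begin{bmatrix}P&TU\\TU^T&T^2U^TP^{-1}U\end{bmatrix},\qquad
\operatorname{off}(A)=\begin{bmatrix}T^2C&TB\\TB^T&T^2Q\end{bmatrix},$$

where $P=\operatorname{Diag}(d_1,\dots,d_r)+T^2C+TH$, the matrices $H$ and $Q$ are symmetric with zero diagonal, and $U$ and $B$ have columns $u_j$ and $b_j$. Up to a function of the data, $T^{-2}f$ tends as $T\to\infty$ to $\frac12\operatorname{trace}H^2$ plus

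$$\sum_{j=1}^k(u_j-b_j)^T(u_j-b_j)-\sum_{j\ne l}q_{jl}\,u_j^TC^{-1}u_l,\tag{3.1}$$

and the constraints tend to $u_j^TC^{-1}u_j=d_{r+j}$. Since $N=(2r)^k\ge5$, Lemmas 2.1 and 2.2 reduce our task to showing that (3.1), with parameters $B$ and $Q$, realizes $S_N$. An orthogonal change of variables makes $C$ diagonal.

Consider first a single column, with constraint value $d_0>0$. The critical equations are

$$(\lambda_i-\eta)u_i=\lambda_ib_i,\qquad\sum_iu_i^2/\lambda_i=d_0.$$

Their solutions stay bounded when $b$ does. For if $u_i\to\infty$, then $\eta\to\lambda_i$ and the other entries stay bounded, while if $\eta\to\infty$ then $u\to0$. Both contradict the constraint. At $b=0$ there are $2r$ solutions, $u=\pm(d_0\lambda_i)^{1/2}e_i$, all simple. So the degree is $2r$, and the branch locus contains no hyperplane $b_i=0$.

Off these hyperplanes put $c_i=\lambda_ib_i^2$ and $x_i=1/(\lambda_i-\eta)$. The equations become $\sum c_ix_i^2=d_0$. A double root also satisfies $\sum c_ix_i^3=0$, and a triple root satisfies $\sum c_ix_i^4=0$ as well. For each $\eta$ these three equations in $c$ are independent or inconsistent, so triple roots occur in codimension at least 2.

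At a general point of the branch locus with double root $\eta$, differentiation shows that the affine tangent hyperplane is $\{c:\sum c_ix_i^2=d_0\}$. This hyperplane determines every $x_i^2$, and hence $\eta$. So the double root is unique and each meridian acts as a transposition. The space of pairs $(u,\eta)$ is irreducible, so the group is transitive, and it is therefore $S_{2r}$.

Now let $k\ge2$. When $Q=0$ the critical points are $k$-tuples, and loops in $B$ give $(S_{2r})^k$. Take $b_1$ general on the branch locus, with double point $u_1$ and Hessian null vector $h$, and take the other $b_l$ general. Each critical tuple $(u_1,u_2,\dots,u_k)$ is a double point.

At a double point the critical equations reduce locally to $x^2=\psi(B,Q)$, where $d\psi$ is a nonzero multiple of the derivative with respect to the parameters of the $h$-component of the gradient. Its discriminant is therefore smooth, with tangent hyperplane

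$$h^Tdb_1+\sum_{l\ge2}(h^TC^{-1}u_l)\,dq_{1l}=0.$$

These hyperplanes are distinct. Otherwise $h^TC^{-1}u_l$ would take equal values at two critical points of a general $b_l$, and hence, by double transitivity, at all of them. At $b_l=0$ this forces $h=0$.

Lemma 2.3 now gives a transposition of two tuples that differ only in the first entry. The same holds for every entry, and the conjugates of these transpositions under $(S_{2r})^k$ generate $S_N$. ∎

### 3.2 A Model Problem

To reach factorial growth we use the function of $z=(\xi,\eta)\in\mathbb C^p\times\mathbb C^q$ given by

$$F(z)=\sum_{i=1}^p\big(\tfrac12\xi_i^2-s_i\xi_i\big)-\sum_{j=1}^qs_j'\eta_j+\sum_{i,j}\frac{c_{ij}}{\xi_i-\eta_j}.\tag{3.2}$$

Let $N(p,q)$ be its number of critical points for general $c,s,s'$. We estimate this number by deletion and contraction, in the spirit of critical point counts for hyperplane arrangements [14].

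**Lemma 3.2** *For $p,q\ge1$,*
$$N(p,q)\ge\prod_{l=1}^{p+q}\min\{l,\,2p,\,2q+1\}.$$

**Proof.** For a simple graph $\Gamma$ with vertex masses $m_v\ge0$, let $N(\Gamma)$ be the general number of critical points of

$$F_\Gamma=\sum_v\big(\tfrac12m_vz_v^2-s_vz_v\big)+\sum_{uv\in\Gamma}\frac{c_{uv}}{z_u-z_v}.$$

By the implicit function theorem, no choice of parameters gives more than $N(\Gamma)$ nondegenerate critical points. We claim that for an edge $e=uv$,

$$N(\Gamma)\ge N(\Gamma-e)+2N(\Gamma/e),\tag{3.3}$$

where contraction adds the two masses and merges parallel edges.

Fix the other parameters generally and put $c_e=\varepsilon^2$. The critical points for $\Gamma-e$ have $z_u\ne z_v$, so they persist for small $\varepsilon$. Substituting $z_u=z_v+\varepsilon\tau$ instead gives

$$F_\Gamma=F_{\Gamma/e}+\varepsilon(\tau\phi+1/\tau)+O(\varepsilon^2),\qquad\phi=\partial F_{\Gamma-e}/\partial z_u\big|_{z_u=z_v}.$$

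At the critical points of $F_{\Gamma/e}$ we have $\phi\ne0$, since changing $s_u$ with $s_u+s_v$ fixed shifts $\phi$ without moving them. Divide the $\tau$-equation by $\varepsilon$. Each such point then yields two nonsingular solutions, $\tau=\pm\phi^{-1/2}$, which also persist. This proves (3.3).

Order the vertices. Let $\nu_v$ be the number of neighbours preceding $v$, and let $\chi_v$ be 1 if $m_v>0$ and 0 otherwise. Then

$$N(\Gamma)\ge\prod_v(2\nu_v+\chi_v),$$

by induction on the number of vertices. To see this, remove the edges at the last vertex $v$ one at a time, using (3.3). Each contraction contains $\Gamma-v$, with masses at least as large, and the graph with $v$ isolated contributes $\chi_vN(\Gamma-v)$.

For (3.2) the graph is $K_{p,q}$, with mass 1 on each $\xi_i$ and mass 0 on each $\eta_j$. The order $\xi_1,\eta_1,\xi_2,\eta_2,\dots$, followed by the vertices left over, gives the stated product. ∎

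**Lemma 3.3** *For $p\ge2$, $q\ge1$ and fixed general $c$, the family (3.2), with parameters $s$ and $s'$, realizes $S_{N(p,q)}$.*

**Proof.** For an edge $e=ij$ write $\ell_e=\xi_i-\eta_j$. The critical equations are

$$s_i=\xi_i-\sum_jc_{ij}\ell_{ij}^{-2},\qquad s_j'=\sum_ic_{ij}\ell_{ij}^{-2}.\tag{3.4}$$

They define a map $\Pi:(c,z)\mapsto(c,s,s')$ on the set where all $\ell_e\ne0$.

*Properness.* We show that $\Pi$ is proper, and hence finite, over the set where $c$ is general and all $s_j'\ne0$. Suppose that $z$ leaves every compact subset of the domain while its image converges in this set. If $\rho=\min|\ell_e|$ stays away from 0, then $\xi$ is bounded by (3.4). So some $\eta_j\to\infty$, which gives $s_j'\to0$, a contradiction.

We may therefore assume that $\rho\to0$. Along a subsequence, $\ell_e/\rho$ tends to $\ell_e(z^*)\ne0$ on a nonempty edge set $S$, for some $z^*$, and to $\infty$ off $S$. By (3.4), $\rho^2\xi_i$ converges, and its limit is constant on each connected component of $S$. Adding the equations of a component cancels the terms from $S$, so the limit is 0. Multiplying (3.4) by $\rho^2$ now gives

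$$\sum_{e\in S}c_e\,\ell_e(z^*)^{-2}\,\nabla\ell_e=0.$$

If the forms $\ell_e$, $e\in S$, have rank $\nu$, these are $\nu$ independent linear conditions on $c$. They depend on $z^*$ only through a point of $\mathbb P^{\nu-1}$, so they have no solution for general $c$.

*Branching.* The Hessian of $F$ is

$$\operatorname{Diag}(I_p,0)+\sum_ew_e\nabla\ell_e\nabla\ell_e^T,\qquad w_e=2c_e/\ell_e^3.$$

Call its determinant $J(w)$. By the matrix-tree theorem, $J$ is a sum, with positive coefficients, of the monomials of those forests in $K_{p,q}$ that leave no $\eta_j$ isolated. Its part of lowest degree is $\prod_j\sum_iw_{ij}$.

The polynomial $J$ is irreducible. It has degree 1 in each variable, so two factors would involve disjoint variables. The lowest degree part shows that $w_{1j},\dots,w_{pj}$ belong to the same factor. If $j$ and $j'$ belonged to different factors, $J$ would have a monomial divisible by $w_{1j}w_{2j}w_{1j'}w_{2j'}$, and these four edges form a cycle.

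Since $(w,z)$ are coordinates on the domain, the ramification divisor $D=\{J=0\}$ is irreducible and reduced. At a general point of $D$ every $\partial J/\partial w_e$ is nonzero. This derivative is the quadratic form of the adjugate of the Hessian evaluated at $\nabla\ell_e$. So the Hessian has corank 1, and its null vector $h$ satisfies $\ell_e(h)\ne0$ for all $e$.

At such a point the tangent hyperplane of $\Pi(D)$ is the image of $d\Pi$, namely

$$h^Td(s,s')+\sum_e\frac{\ell_e(h)}{\ell_e(z)^2}\,dc_e=0.$$

It determines $h$ up to scale and then every $\ell_e(z)^2$. Next (3.4) determines $\xi$, and since $\xi_1\ne\xi_2$ the squares determine $\eta$. Thus a general point of $\Pi(D)$ has just one ramified preimage. Its multiplicity is 2, because $J$ vanishes simply on $D$. For fixed general $c$, the meridians of the branch locus therefore act as transpositions.

*Transitivity.* Let $G'$ be the monodromy group, which is transitive, and let $G_0'$ be the subgroup generated by its transpositions. The space $\mathbb C^p\times(\mathbb C^*)^q$ has fundamental group $\mathbb Z^q$. Hence $G'/G_0'$ is abelian, and is generated by meridians $\sigma_j$ of the hyperplanes $s_j'=0$.

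Each $\sigma_j$ fixes a critical point. To find one, choose distinct $\xi_i$ and let $\eta_j$ be a simple zero of $\sum_ic_{ij}/(\xi_i-\eta)^2$, which exists for general $c$ because $p\ge2$. Choose the other $\eta_l$ generally, so that $\prod_l\sum_iw_{il}\ne0$. Multiplying $z$ by a large scalar preserves $s_j'=0$ and makes $J\ne0$. So one sheet is unramified over this hyperplane.

In a transitive abelian permutation group, only the identity has a fixed point. Every $\sigma_j$ therefore acts trivially on the set of $G_0'$-orbits, so there is only one orbit. ∎

### 3.3 Reduction to the Model Problem

The parameters $s$ and $s'$ will come from the diagonal of $X$, although that diagonal is fixed in (1.1). We spend two rows and columns to make the rest of it vary.

**Theorem 3.4** *Let $W$ be any positive diagonal matrix, let $4\le r\le n-1$, and put $\beta'=\min\{2r-4,\,2(n-r)+1\}$. Then*
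$$\omega(n,r)\ge\beta'!\,(\beta')^{\,n-2-\beta'}.$$

**Proof.** Put $p=r-2$ and $q=n-r$. For an arbitrary symmetric $A'$ of order $p+q$, and $X'$ of rank $p$, define

$$L(X',y;A')=\tfrac12\operatorname{trace}(X'-A')^2-y^T\operatorname{diag}(X'-A').$$

We first obtain $L$ as a limit. Let $\mathbf 1$ be the vector of ones, and let $u_i=(d_{i+2}-a'_{ii})/2$. Take $A$ to have diagonal $d$, entry $a_{12}=T^2$, lower left block $T[\mathbf 1,u]$, and trailing block $A'+\mathbf 1u^T+u\mathbf 1^T$. The choice of $u$ makes these requirements consistent. Write

$$X=\begin{bmatrix}P&U^T\\U&X'+UP^{-1}U^T\end{bmatrix},\qquad
P=\begin{bmatrix}d_1&T^2+x\\T^2+x&d_2\end{bmatrix},\qquad U=T[\mathbf 1,u]+Y.$$

As $T\to\infty$, we have $UP^{-1}U^T\to\mathbf 1u^T+u\mathbf 1^T$. The Lagrangian of $f$ for the last $n-2$ diagonal constraints therefore tends to $x^2+\operatorname{trace}(Y^TY)+L$. By Lemma 2.2, $f$ realizes any $S_N$ that $L$ realizes.

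Next we obtain $F$ from $L$. With $R=A'+\operatorname{Diag}(y)$,

$$L=\tfrac12\operatorname{trace}(X'-R)^2-\tfrac12y^Ty.$$

Choose $B$ with $b_{ij}^2=c_{ij}$, set

$$A'=\begin{bmatrix}tI+\operatorname{Diag}(s)&t^{-1/2}B\\t^{-1/2}B^T&\operatorname{Diag}(s')\end{bmatrix},$$

and change variables from $y$ to $z$ by $\operatorname{diag}(R)=t\mathbf 1+z$. On a compact set where all $\xi_i\ne\eta_j$, and for large $t$, the matrix $R$ has $p$ eigenvalues $t+\mu_i$ near the numbers $t+\xi_i$, separated from its other eigenvalues. Let $R=R_1\oplus R_2$ be the corresponding orthogonal splitting.

For fixed $z$, the matrix $X'=R_1\oplus0$ is a critical point of $L$. For perturbations $K_1$ and $K_2$ of its $(1,1)$ and $(2,1)$ blocks, the quadratic part of $L$ is

$$\tfrac12\operatorname{trace}K_1^2+\operatorname{trace}\big(K_2^T(K_2-R_2K_2R_1^{-1})\big).$$

This is nondegenerate because $R_1$ and $R_2$ have no common eigenvalue. We may therefore eliminate $X'$, and nondegenerate critical points of the resulting function of $z$ give nondegenerate critical points of $L$. Up to a function of the data, the resulting function is

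$$-\tfrac12\sum_i(t+\mu_i)^2+t\sum_i\xi_i+s^T\xi+s'^T\eta.$$

Second order perturbation theory gives, uniformly on the compact set,

$$\sum_i\mu_i=\sum_i\xi_i+\frac1t\sum_{i,j}\frac{c_{ij}}{\xi_i-\eta_j}+O(t^{-3/2}),\qquad\sum_i\mu_i^2=\sum_i\xi_i^2+O(t^{-1/2}).$$

Hence, after a constant is removed, the function tends to $-F$. The result follows from Lemmas 3.2, 3.3, 2.2 and 2.1, since $N(p,q)\ge6$. ∎

## 4 Upper Bounds

We now show that the lower bounds have the correct rate of growth.

**Theorem 4.1** *For any positive diagonal $W$ and $2\le r\le n-1$, with $\mu=\min\{r,n-r\}$,*
$$\omega(n,r)\le\delta(n,r)\le\beta^n\,\frac{(n+1)^\mu}{\mu!}.$$

**Proof.** By the Schur–Horn theorem, $V$ contains a real matrix with $r$ distinct nonzero eigenvalues. A matrix $Z$ with $k$ distinct nonzero eigenvalues can be placed on its null space. Since $E$ is irreducible, every critical point of a general $A$ has both properties.

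Put $\zeta=\operatorname{diag}(Z)$ and factor $X=YY^T$ with $Y^TY=\Lambda=\operatorname{Diag}(\lambda)$. There are $2^rr!$ such factorizations, and by (2.1) each satisfies

$$(A-\operatorname{Diag}\zeta)Y=Y\Lambda,\qquad\sum_jy_{ij}^2=d_i,\qquad\sum_iy_{ij}^2=\lambda_j.\tag{4.1}$$

Similarly, the $2^kk!$ factorizations $Z=YY^T$ satisfy

$$(A-\operatorname{Diag}\zeta)Y=-Y\Lambda,\qquad\sum_jy_{ij}^2=\zeta_i,\qquad\sum_iy_{ij}^2=\lambda_j.\tag{4.2}$$

These solutions are isolated. Indeed, a nearby solution has distinct $\lambda_j$, so the columns of $Y$ are orthogonal, and it therefore comes from one of the finitely many critical points.

Apply the multihomogeneous Bézout bound [9], with $Y$ as one group of variables and each $\zeta_i$ and $\lambda_j$ as a group of its own. The number of isolated solutions of (4.2) is at most the coefficient of $h^{nk}\prod\zeta_i\prod\lambda_j$ in

$$\prod_{i,j}(h+\zeta_i+\lambda_j)\prod_i(2h+\zeta_i)\prod_j(2h+\lambda_j).$$

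Each $\zeta_i$ is taken either from $2h+\zeta_i$ or from one of $k$ other factors, in which case $2h+\zeta_i$ contributes 2. The same reasoning applies to each $\lambda_j$. So the coefficient is at most $(2k+1)^n(2n+1)^k$.

For (4.1) the factors $2h+\zeta_i$ become $2h$, and the bound is $(2r)^n(2n+1)^r$. Now divide by the number of factorizations, using (4.1) if $r\le k$ and (4.2) otherwise. ∎

**Corollary 4.2** *Let $W$ be any positive diagonal matrix, $n\ge4$ and $2\le r\le n-1$. Then $\omega(n,r)>n$, $\omega(n,r)\ge2\cdot3^{n-4}$, and (1.2) holds. The ratio $\omega(n,r)^{1/n}/\beta$ lies between two absolute positive constants, and it tends to 1 as $\beta/n\to0$.*

**Proof.** We have $(2r)^k\ge2rk>n$. The bound $2\cdot3^{n-4}$ follows from Theorem 3.1 if $r\le3$, and from Theorem 3.4 otherwise, as $\beta'\ge3$.

For $n\ge5$ the rank $r=\lceil n/2\rceil+1$ has $\beta'=n-2$, which gives the lower bound in (1.2); for $n=4$ that bound is immediate. The upper bound follows from $\beta\le n$ and $(n+1)^\mu/\mu!\le e^{n+1}$.

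Theorem 4.1 bounds the ratio above by $(e(n+1)/\mu)^{\mu/n}$, which is bounded and tends to 1 as $\mu/n\to0$. Theorems 3.1 and 3.4 bound it below by

$$(2r)^{-r/n}\qquad\text{and, for $r\ge4$,}\qquad(1-2/r)\,n^{-2/n}e^{-\beta/n}.$$

The first bound deals with bounded $r$ and the second with large $r$. ∎

## 5 One Zero Eigenvalue

In this section $W=I$, $n\ge3$ and $r=n-1$. Then $Z=vv^T$, and (2.1) becomes

$$(Av)_i+v_i\sum_{j\ne i}v_j^2=0,\qquad i=1{:}n.\tag{5.1}$$

These are the critical equations of $\frac12v^TAv+\frac12\sum_{i<j}v_i^2v_j^2$. We write $s=1+v^Tv$. The Jacobian of (5.1) is

$$A+(s-1)I+2vv^T-3\operatorname{Diag}(v_i^2).\tag{5.2}$$

**Lemma 5.1** *For every $A$ with unit diagonal, (5.1) has $3^n-2n$ solutions, counted with multiplicity. Moreover, $\delta(n,n-1)=(3^n-1)/2-n$.*

**Proof.** Suppose $v\to\infty$ with $A$ bounded. A limiting direction $u$ satisfies $u_i(u^Tu-u_i^2)=0$, so it has just one nonzero entry, say the first. Equations $2{:}n$ then give $v_j=O(1/v_1)$, and the first equation gives $v_1=O(1/v_1)$, a contradiction. Hence the number of solutions is independent of $A$.

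At $A=I$, a solution with $j$ nonzero entries has $j\ne1$, and those entries are $\pm\sqrt s$ with $s=1/(1-j)$. There are $3^n-2n$ such solutions, and (5.2) shows that all are simple. Each nonzero pair $\pm v$ gives a different matrix $X=I+\operatorname{off}(vv^T)$ of rank $n-1$. These properties persist for $A$ near $I$, which gives the value of $\delta$. ∎

We may thus label the critical points by the vectors in $\{0,\pm1\}^n$ with at least two nonzero entries, taken up to sign.

**Theorem 5.2** *For $W=I$ and $n\ge4$, the group $G$ for rank $n-1$ is the full symmetric group, and $\omega(n,n-1)=(3^n-1)/2-n$.*

**Proof.** Fix an integer $t$ with $n/2-1<t\le n-2$, so that $t\ge2$, and put $a_0=1/(2t)$. Consider $A=I+a(e_1e_2^T+e_2e_1^T)$ with $0<a\le a_0$.

Each $v_j$, $j\ge3$, is $0$ or $\pm\sqrt s$. Let $\tau$ of these entries be nonzero. The first two equations imply $(v_1^2-v_2^2)(s-v_1^2-v_2^2)=0$, so the solutions are of three types:

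$$\begin{array}{lll}
\text{I:}&v_1=v_2=0,&s=1/(1-\tau),\quad\tau\ne1;\\[2pt]
\text{II:}&v_2=\pm v_1,\quad v_1^2=\dfrac{-1\pm(\tau-1)a}{\tau+1},&s=-\dfrac{1\pm2a}{\tau+1};\\[8pt]
\text{III:}&v_1^2+v_2^2=s,\quad v_1v_2=-a,&s=-1/\tau,\quad\tau\ge1.
\end{array}$$

This list has $3^n-2n$ members. Because $a\le1/4$ and $(\tau-1)a<1$, they are distinct, and hence simple, except for coincidences between types II and III when $2a\tau=1$. At $a=a_0$ the only multiple solutions are therefore, up to sign, the triple points

$$v_\rho=(\alpha,\,\alpha,\,\sqrt2\,\alpha\rho),\qquad\alpha=\mathrm i/\sqrt{2t},$$

where $\rho=(\rho_3,\dots,\rho_n)\in\{0,\pm1\}^{n-2}$ has $t$ nonzero entries. The three solutions that meet at $v_\rho$ are simple for $0\le a<a_0$, and at $a=0$ they have the labels

$$(1,1,\rho),\qquad(1,0,\rho),\qquad(0,1,\rho).\tag{5.3}$$

*The local group.* As $v_\rho$ has at least three nonzero entries, the map $H\mapsto Hv_\rho$ is onto for symmetric $H$ with zero diagonal. The solution set of (5.1) in $(v,A)$-space is thus smooth at $v_\rho$, so small loops act transitively on its cluster. A circuit of $a$ around $a_0$ exchanges the two solutions of type III. The local group is therefore $S_3$.

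*Separation.* We show that the discriminant of $v_\rho$ shares no component with that of $v_{\rho'}$ for $\rho'\ne\rho$. Restrict to the plane

$$a_{12}=a,\qquad a_{1j}=a_{2j}=\varepsilon\rho_j\quad(j\ge3),$$

with the other off-diagonal entries zero. A common component would meet this plane in a curve through $(a_0,0)$, or contain the plane.

On the plane, (5.1) is invariant under exchanging $v_1$ and $v_2$. By the list above, the system restricted to $v_1=v_2$ has a simple solution at each triple point $v_{\rho'}$, and this solution continues holomorphically. No other member of the cluster can be multiple, since it and its mirror image would have total multiplicity at least 4. So the cluster is degenerate exactly when (5.2), at the symmetric solution, annihilates $e_1-e_2$. This is the condition $s-a-3v_1^2=0$.

Put $\nu=\sqrt2\,\varepsilon\rho^T\rho'$. To first order in $(a-a_0,\varepsilon)$, equations (5.1) give

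$$v_1^2=s+a+\nu,\qquad\sum_{j\ge3}v_j^2=ts+\nu.$$

Hence $(t+1)s=-(1+2a+3\nu)$, and the degeneracy condition is, to first order,

$$2-4ta-3\sqrt2\,(t-1)\,(\rho^T\rho')\,\varepsilon=0.\tag{5.4}$$

Now $t\ge2$, and $\rho^T\rho'=t$ only for $\rho'=\rho$. The curve for $v_\rho$ is therefore transversal to all the others, which proves the separation. By Lemma 2.3, $G$ contains every permutation of the three labels (5.3) that fixes all other labels.

*Connectivity.* Let $G_0$ be the subgroup generated by the transpositions in $G$. By symmetry under signed permutations, deleting a nonzero entry from a label preserves its $G_0$-orbit, provided that more than $n/2$ nonzero entries remain. Two labels of full support that differ in one sign have a common deletion. So all labels with support larger than $n/2$ lie in one orbit.

There are $\binom nj2^{j-1}$ labels with support of size $j$. For $2\le j\le n/2$ there are more with support of size $n+1-j$, because $2^x/x$ is increasing for $x\ge2$. Our orbit thus contains more than half of the labels. Since the orbits have equal size, it is the only one. Lemmas 2.1 and 5.1 complete the proof. ∎

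For $n=3$ we must take $t=1$, and the term in (5.4) that separates the clusters vanishes. The group is indeed smaller in this case. Write $a=(a_{23},a_{13},a_{12})$, and define $x$ from $X$ in the same way.

**Theorem 5.3** *Let $W=I$ and $n=3$. For general $a$ the system*
$$p_1+2p_2p_3=a_1,\qquad p_2+2p_1p_3=a_2,\qquad p_3+2p_1p_2=a_3\tag{5.5}$$
*has five solutions, and the ten critical points of rank 2 are the sums $x=p+p'$ of two distinct solutions. Moreover, $G\cong S_5$ and $\omega(3,2)=5$.*

**Proof.** With $w=p_3$ we have $p_1\pm p_2=(a_1\pm a_2)/(1\pm2w)$. So (5.5) reduces to the quintic equation

$$a_3=w+\frac{(a_1+a_2)^2}{2(1+2w)^2}-\frac{(a_1-a_2)^2}{2(1-2w)^2}.\tag{5.6}$$

Let $x=p+p'$ and $v=p-p'$. Subtracting the equations for $p$ and $p'$ gives $v_1+x_3v_2+x_2v_3=0$ and its analogues, that is, $Xv=0$. Adding them gives $x_1+x_2x_3+v_2v_3=2a_1$ and its analogues. Since $(\operatorname{adj}X)_{23}=x_2x_3-x_1$, equation (2.1) holds with

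$$Z=-\tfrac12(\operatorname{adj}X+vv^T).$$

At $a=0$ the solutions of (5.5) are $0$ and the four vectors $(\pm\frac12,\pm\frac12,\pm\frac12)$ with negative product. They are simple, and their ten pairwise sums give distinct matrices of rank 2. The same therefore holds for general $a$, and by Lemma 5.1 these are all the critical points.

For $a_2=0$ and small $a_1\ne0$, the right side of (5.6) has six simple finite critical points. Its values there are asymptotically $\pm\big(\frac12-\frac34(2a_1^2)^{1/3}\big)$, taken over the three cube roots, so they are distinct. The group of (5.6) is thus transitive of prime degree and contains a transposition, so it is $S_5$. It acts faithfully on pairs, whence $G\cong S_5$. Lemma 2.1 gives $\omega\ge5$, and (5.6) gives $\omega\le5$. ∎

As an illustration, the $3\times3$ example in [7, Sec. 2] has $a=(1,1,0)$ after a permutation. Equation (5.6) becomes $w(1+2w)^2+2=0$. Adding the solutions that belong to its two nonreal roots gives $x=(0.7607,\,0.7607,\,0.1573)$, in agreement with the values reported there.

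## 6 Concluding Remarks

For diagonal weights, $n\ge4$, and almost all data whose solution has rank between 2 and $n-1$, no finite combination of arithmetic and the projections used in [7] produces the nearest correlation matrix. Enlarging the eigenvalue problems to any polynomial size does not help once $n$ is large. For general data with $n=1399$ and $r=154$, the dimension and rank bound of the finance example in [7], Theorem 3.4 gives $\omega>10^{3300}$.

Our bounds concern exact solution, and they place no limit on the speed of convergence of an iteration. They allow explicit solutions on sets of measure zero, such as structured or exactly rank-deficient data, and they do not treat nondiagonal $W$ or general Hadamard weights. We have determined $\omega$ exactly only for $W=I$ and $r=n-1$. Theorem 5.3 shows that it can be smaller than the algebraic degree, and we do not know whether this happens in any other case.
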